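# Stable C-SL: Recovery Guarantees for Contrastive Sound Localization with Noise and Learned Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A listener who turns the head expects a stationary sound to stay in place. Contrastive sound localization (C-SL) uses this expectation to calibrate microphone arrays without labels. Its authors proved that a bijective map with zero pairwise loss over all rotations is the true direction map up to sign. That theorem does not cover noise, positive loss, or the pooled *sub-contrastive* loss on which C-SL is trained. We cover all three. For the pairwise loss, we find the best stability constant for every distribution of rotations, without bijectivity. Our main result concerns the sub-contrastive loss under the constant-axis motion of C-SL. If pooled confidences are bounded below, then up to one global sign the mean squared localization error is at most a constant times the loss, plus $O(1/N)$ for $N$ frames. The confidence condition cannot be dropped: there are smooth maps with arbitrarily small loss that report the rotation axis instead of the source. Redrawing the axis at the break point removes the need for the condition.

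## 1 Introduction

Head movements help humans decide where a sound comes from [1]. Mirbagheri and Doosti [2] built C-SL on this principle. An inertial sensor records the rotation of an array, and a network learns to make its direction estimates agree in the world frame. Their theorem considers bijections $f,g\colon A\to\mathbb S^2$ and states that

$$R_xf(x)=R_yf(y)\iff R_xg(x)=R_yg(y)\qquad\text{for all }x,y\in A,\ R_x,R_y\in SO(3)\tag{1}$$

holds exactly when $f=\pm g$. They also report that training on the corresponding pairwise loss fails under noise and reverberation. Their algorithm therefore compares two normalized, confidence-weighted averages. They note that this is a weaker constraint, and they give no guarantee for it. Later work on localization from egomotion [3, 4] is mainly experimental.

Representation learning offers two kinds of related results. The first describes encoders that are exactly equivariant or exactly optimal [5, 6, 7]. The second bounds the error of a nearly optimal encoder through a spectral gap, as in [8] and the recent approximate identifiability theorems [9, 10, 11]. These bounds concern losses that compare encodings of single observations. In the sub-contrastive loss, the encoder also chooses how much each observation counts, and errors can cancel before normalization. The loss is then no longer a quadratic form, and we will see that rich motion alone does not make it stable. We know of no earlier recovery theorem for it.

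**Contributions** We prove four results.

1. The theorem of [2] extends to an inequality with the best constant, for arbitrary noise channels and motion distributions (Theorem 1). The method here is the spectral gap argument familiar from [8–11].
2. Given a confidence floor, the sub-contrastive loss controls the localization error at the optimal linear rate, with one global sign (Theorem 2). This is the main result.
3. Without the floor, no stability bound holds uniformly in the frame rate (Theorem 3).
4. If the two sub-intervals have independent motions, an explicit bound holds for every estimator, with no floor (Theorem 4).

The next section describes the model and the bounds. Formal statements and proofs are in the Appendix.

## 2 Recovery from Contrastive and Sub-Contrastive Losses

### 2.1 Data Model

A source has direction $w\in\mathbb S^2$ in the world frame. An array with orientation $R$ sees it in the sensor-frame direction $u=R^{-1}w$. We call the source direction and the orientations together the *geometry* of a session.

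Given the geometry, a frame $X$ recorded at direction $u$ has law $p(\cdot\mid u)$. The *channel* $p$ is an arbitrary Markov kernel. It is unknown, it needs no symmetry, and $X$ need not determine $u$. The noise-free channel is $X=u$.

A predictor is a measurable map $f$ from frames to $\mathbb R^3$. In C-SL, $f(X)$ is the sum of the network outputs over the frequency bins of the frame, and norms act as confidences. We write

$$h(u)=\int f(x)\,p(dx\mid u).$$

Throughout, $\hat x=x/\|x\|$, and $\|\cdot\|_2$ is an $L^2$ norm. The measures on $\mathbb S^2$ and $SO(3)$ are the uniform probability measures.

### 2.2 Contrastive Loss

Let $u$ be uniform, and let an independent relative rotation $Q$ have law $\mu$. Let $X$ and $X'$ be conditionally independent observations at $u$ and $Qu$. For unit-valued $f$, put

$$\mathcal L_{\rm cont}=\mathbb E\|Qf(X)-f(X')\|^2,\qquad \rho=\mathbb E\langle f(X),u\rangle .\tag{2}$$

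The supervised error up to sign is $\min_{s=\pm1}\mathbb E\|f(X)-su\|^2=2(1-|\rho|)$. The spectral gap of the motion is

$$\gamma(\mu)=\inf\Big\{\tfrac12\mathbb E\big(\varphi(Qu)-\varphi(u)\big)^2:\ \varphi\in L^2(\mathbb S^2;\mathbb R),\ \mathbb E\varphi=0,\ \|\varphi\|_2=1\Big\}.$$

Theorem 1 shows that

$$\mathcal L_{\rm cont}\ \ge\ 2\gamma(\mu)(1-\rho^2)\ \ge\ \gamma(\mu)\min_{s=\pm1}\mathbb E\|f(X)-su\|^2,\tag{3}$$

and that the constant $2\gamma(\mu)$ is best possible for every $\mu$.

This contains the theorem of [2]. Under (1), the map $f\circ g^{-1}$ commutes with all rotations. It is therefore continuous and has zero loss for uniform $\mu$, for which $\gamma=1$. By (3), it is $\pm\mathrm{id}$.

### 2.3 Sub-Contrastive Loss

We use the motion simulated in [2]. The initial orientation $R_0$ and the axis $a\in\mathbb S^2$ are uniform and independent of each other and of $w$. With time measured by the angle turned,

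$$R(t)=\mathrm{Rot}(a,t)R_0,\qquad u(t)=R(t)^{-1}w .$$

Frames $X_1,\dots,X_N$ are recorded at times $t_n=(n-\frac12)\delta$. Given the geometry, any two frames whose indices differ by at least $D\ge1$ are independent. This allows for overlapping analysis windows.

A break point splits the session into its first $N_1$ and last $N_2$ frames, which span angles $\tau_j=N_j\delta$. The pooled vectors, centroids and loss are

$$\tilde P_j=\frac1{N_j}\sum_{n\text{ in part }j}R(t_n)f(X_n),\qquad \bar r_j=\frac{\tilde P_j}{\|\tilde P_j\|},\qquad \mathcal L_{\rm sub}=\mathbb E\|\bar r_1-\bar r_2\|^2 .\tag{4}$$

Let $\bar r_0$ be the centroid of all $N$ frames, which is the estimate used at inference. If a pooled vector vanishes, its centroid is taken to be the first sensor axis at the start of that interval.

The loss does not change when $f$ is multiplied by a positive constant, so we scale a bounded predictor to have $\|f\|\le1$. For a *confidence floor* $\kappa\in(0,1]$, set

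$$q_\kappa=\Pr\big(\min(\|\tilde P_1\|,\|\tilde P_2\|)<\kappa\big).$$

We assume that, for some $\tau_0>0$,

$$\tau_1,\tau_2\ge\tau_0,\qquad \tau_1+\tau_2\le2\pi-\tau_0 .\tag{5}$$

Some restriction is needed: if both parts are full turns, then $\tilde P_1=\tilde P_2$ for every noise-free predictor. A session of average length in [2] satisfies (5) with $\tau_0=\pi/4$.

Theorem 2 gives a sign $s$ and a constant $C=C(\kappa,\tau_0)$ such that

$$\boxed{\ \mathbb E\|\bar r_j-sw\|^2\ \le\ C\Big(\mathcal L_{\rm sub}+q_\kappa+\frac DN\Big),\qquad j=0,1,2.\ }\tag{6}$$

Both $\mathcal L_{\rm sub}$ and $q_\kappa$ can be estimated without labels. The linear rate cannot be improved, because $\mathcal L_{\rm sub}\le2\sum_{j=1}^2\mathbb E\|\bar r_j-sw\|^2$.

A single fixed break point suffices. Since $s$ depends only on $h$, the bound can also be averaged over random break points and session lengths that satisfy (5).

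### 2.4 Confidence Weights

The term $q_\kappa$ cannot be removed from (6). A noise-free frame carries no information about the axis $a$. Nevertheless, Theorem 3 constructs smooth predictors for which both centroids approximate the same orientation of that axis. Their loss is arbitrarily small, and their error is arbitrarily close to that of a random guess. The construction uses the oscillations behind Lusin-type theorems for derivatives [12], and the effect resembles Falconer's sets with prescribed projections [13].

This failure requires the two parts to share information about their motion. Suppose instead that their motions are independent and identically distributed, with net rotation of law $\mu$. Under the assumptions of Theorem 4,

$$\min_{s=\pm1}\mathbb E\|\bar r_j-sw\|^2\le\frac{2}{\gamma(\mu)}\,\mathcal L_{\rm sub},\qquad j=1,2,\tag{7}$$

for arbitrary confidence weights, whenever $\gamma(\mu)>0$.

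## 3 Examples

### 3.1 Few Rotations

Let $\mu$ be uniform on the three rotations by $\arccos(-3/5)$ about the coordinate axes. Averaging over these rotations and their inverses has norm $\sqrt5/3$ on mean-zero functions [14]. Hence $\gamma(\mu)\ge1-\sqrt5/3>1/4$, and the supervised error is at most $4\mathcal L_{\rm cont}$ for every channel.

### 3.2 Spurious Frames

Suppose that each frame independently equals $u$ with probability $p_0\in(0,1)$, and is otherwise a uniformly random direction. Then $|\rho|\le p_0$, so $\mathcal L_{\rm cont}\ge2\gamma(\mu)(1-p_0^2)$ for every unit-valued predictor.

For $f(X)=X$ we have $\mathbb E\|\tilde P_j-p_0w\|^2\le1/N_j$. With $\kappa=p_0/2$, this gives $\mathcal L_{\rm sub}+q_\kappa=O(1/N)$. By (6), every predictor with $\|f\|\le1$ that does as well on this label-free objective has error $O(1/N)$ up to sign. This holds for every fixed $p_0$, even if most frames are spurious.

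### 3.3 Redrawn Axis

For a rotation by $\tau$ about a uniform axis, Schur's lemma gives

$$\gamma(\mu)=1-\sup_{\ell\ge1}\frac{\sin((\ell+\frac12)\tau)}{(2\ell+1)\sin(\tau/2)} .$$

A quarter turn has $\gamma=2/3$. With two quarter turns about independent axes, (7) bounds the error by $3\mathcal L_{\rm sub}$.

## 4 Conclusion

We extended the identifiability theorem of C-SL to noisy observations, approximate minimizers and the loss used in training. Stable calibration follows from either a floor on pooled confidence or a fresh axis at the break point. With neither, it can fail.

The results concern population losses and uniform initial orientations. The constant in (6) is not explicit, because one step uses compactness. The noise model does not include a reflection that stays fixed in the room throughout a session.

## Appendix

### A. Contrastive Loss

**Theorem 1.** *In the setting of Section 2.2:*

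*(i) Inequality (3) holds for every channel and every unit-valued $f$. The constant $2\gamma(\mu)$ is best possible, even for the noise-free channel and diffeomorphisms $f$.*

*(ii) If $\mu$ is uniform, then $\mathcal L_{\rm cont}=2(1-\rho^2)$. The minimizers of the loss are then exactly the minimizers of the supervised error, up to sign.*

*(iii) If the support of $\mu$ generates a dense subgroup of $SO(3)$, zero loss forces $f(X)=su$ almost surely for one sign $s$. Otherwise some diffeomorphism other than $\pm\mathrm{id}$ has zero loss on the noise-free channel.*

*Proof.* Let $SO(3)$ act on $L^2(\mathbb S^2;\mathbb R^3)$ by $(\pi(Q)k)(u)=Qk(Q^{-1}u)$. An invariant field equals its average over the group, so it has a version that is equivariant everywhere. Its value at $u$ is fixed by all rotations about $u$. Hence the invariant fields are the constant multiples of $\mathrm{id}$.

Their orthogonal complement is a sum of nontrivial real irreducible representations. Each of these occurs among the mean-zero scalar functions on $\mathbb S^2$. Writing $\gamma=\gamma(\mu)$, we get

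$$\mathbb E\|Qk(u)-k(Qu)\|^2\ge2\gamma\|k\|_2^2\qquad\text{for }k\perp\mathrm{id}.\tag{A1}$$

Testing the definition of $\gamma$ on centered indicators of shrinking caps shows that $\gamma\le1$.

Write $h=\rho\,\mathrm{id}+k$ with $k\perp\mathrm{id}$. Conditional independence gives

$$\mathcal L_{\rm cont}=2-2\,\mathbb E\langle\pi(Q)h,h\rangle=\mathbb E\|\pi(Q)k-k\|_2^2+2(1-\|h\|_2^2).\tag{A2}$$

This is at least $2\gamma(\|k\|_2^2+1-\|h\|_2^2)=2\gamma(1-\rho^2)$, which proves (3). For uniform $\mu$, the operator $\mathbb E\pi(Q)$ is the projection onto $\mathrm{id}$, which proves (ii).

For a nonconstant smooth function $Y$, let $f_\epsilon$ be the normalization of $u+\epsilon\nabla Y(u)$. It is a diffeomorphism for small $\epsilon$. On the noise-free channel,

$$\mathcal L_{\rm cont}=\epsilon^2\,\mathbb E\|\pi(Q)\nabla Y-\nabla Y\|_2^2+O(\epsilon^3),\qquad 1-\rho^2=\epsilon^2\|\nabla Y\|_2^2+O(\epsilon^4).$$

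On spherical harmonics of one degree, $\nabla$ commutes with rotations and is a multiple of an isometry. For such $Y$, the ratio of these two quantities tends to $\mathbb E(Y(Qu)-Y(u))^2/\|Y\|_2^2$. Rotations preserve degrees, so the infimum over such $Y$ is $2\gamma$. This completes (i).

If the loss is zero, (A2) shows that $f(X)=h(u)$ almost surely and that $\pi(Q)h=h$ for $\mu$-almost every $Q$. The stabilizer of $h$ is a closed subgroup, so it contains the closed subgroup $G$ generated by the support of $\mu$. If $G=SO(3)$, then $h=\pm\mathrm{id}$. Otherwise $\dim G\le1$, so there is a nonconstant smooth $G$-invariant function $Y$. The corresponding $f_\epsilon$ commutes with $G$ and has zero loss. ∎

### B. Sub-Contrastive Loss

**Theorem 2.** *For every $\kappa\in(0,1]$ and $\tau_0>0$ there is a constant $C$ with the following property. For every channel and every predictor with $\|f\|\le1$, there is a sign $s$, depending only on $h$, such that (6) holds in the setting of Section 2.3 whenever (5) holds.*

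We condition on $w$ and choose world coordinates with $w=e_3$. Let $I_1=[0,\tau_1]$ and $I_2=[\tau_1,\tau_1+\tau_2]$, and define

$$P_j=P_j(h)=\frac1{\tau_j}\int_{I_j}R(t)h(u(t))\,dt,\qquad W_j(m)=\frac1{\tau_j}\int_{I_j}e^{imt}\,dt .$$

Lemma 1 supplies two averaging formulas, and Lemma 2 replaces $\tilde P_j$ by $P_j$. Lemma 3 bounds the part of $P_1$ orthogonal to the source. Lemma 4 fixes the sign of the remaining part.

On complex $L^2(SO(3))$, define self-adjoint operators $J_a=\sum_ia_iJ_i$ by $(e^{itJ_a}\varphi)(R)=\varphi(\mathrm{Rot}(a,t)R)$. By the Peter–Weyl theorem, this space is an orthogonal sum of irreducible subspaces under left translation. On a subspace of degree $\ell$, the operator $J_a$ has simple eigenvalues $-\ell,\dots,\ell$, and $\sum_iJ_i^2=\ell(\ell+1)$.

Let $\varphi_\ell$ be the full degree-$\ell$ component of $\varphi$. For bounded $W\colon\mathbb Z\to\mathbb C$, write $\varphi[W]=(W(J_a)\varphi)(R_0)$. In particular, $\varphi[W_j]$ is the mean of $\varphi(R(t))$ over $I_j$.

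**Lemma 1.** *For bounded $V$ and $W$,*

$$\mathbb E\,\overline{\varphi[V]}\,\varphi[W]=\sum_{\ell\ge0}\frac{\|\varphi_\ell\|_2^2}{2\ell+1}\sum_{|m|\le\ell}\overline{V(m)}W(m).\tag{A3}$$

*If $J_3\varphi=\varphi$, then $\varphi_0=0$ and*

$$\mathbb E\,a_3\overline{\varphi[V]}\,\varphi[W]=\sum_{\ell\ge1}\frac{\|\varphi_\ell\|_2^2}{\ell(\ell+1)(2\ell+1)}\sum_{|m|\le\ell}m\,\overline{V(m)}W(m).\tag{A4}$$

*Proof.* Work in one irreducible subspace, and let $\Pi_m(a)$ be the eigenprojections of $J_a$. The operator $\mathbb E\,\Pi_m(a)$ commutes with the group and has trace one. It therefore equals $I/(2\ell+1)$, which gives (A3).

For $\ell\ge1$, the endomorphisms of the subspace contain the degree-one representation exactly once, by the Clebsch–Gordan rule. Hence $\mathbb E\,a_i\Pi_m(a)=\lambda J_i$ for a scalar $\lambda$ independent of $i$. Multiplying by $J_i$ and summing over $i$ gives $m/(2\ell+1)=\lambda\ell(\ell+1)$. The relation $J_3\varphi=\varphi$ passes to each irreducible component, and (A4) follows. ∎

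**Lemma 2.** $\mathbb E\|\tilde P_j-P_j\|^2\le(2D+8)/N_j$.

*Proof.* Given the geometry, the vectors $R(t_n)\big(f(X_n)-h(u(t_n))\big)$ are centered and have second moment at most one. They are uncorrelated at index distance at least $D$. Their average thus has second moment at most $2D/N_j$, and it is orthogonal to the error of the Riemann sum.

To bound that error, let $V(m)=N_j^{-1}\sum_ne^{imt_n}$, summed over part $j$. Then $W_j(m)=V(m)\operatorname{sinc}(m\delta/2)$, where $\operatorname{sinc}x=\sin x/x$. For $|m|\le\ell$ it follows that

$$|V(m)-W_j(m)|^2\le\min(4,\ell\delta)\,|V(m)|^2 .$$

The large sieve [15] states that if the $t_n$ are $\delta$-separated modulo $2\pi$, then

$$\sum_{|m|\le\ell}\Big|\sum_nb_ne^{imt_n}\Big|^2\le\Big(2\ell+1+\frac{2\pi}\delta\Big)\sum_n|b_n|^2 .$$

Hence $(2\ell+1)^{-1}\sum_{|m|\le\ell}|V(m)-W_j(m)|^2\le(4+\pi)/N_j$. Apply (A3) to each coordinate of $R\mapsto Rh(R^{-1}e_3)$, and use $\|h\|\le1$. ∎

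Let $Z_j=\langle P_j,e_1\rangle+i\langle P_j,e_2\rangle$ be the transverse part of $P_j$.

**Lemma 3.** *Under (5), every bounded real random variable $\alpha\ge\kappa$ satisfies*

$$\|Z_1\|_2\le C(\tau_0)\,\kappa^{-2}\,\|Z_2-\alpha Z_1\|_2 .$$

*No independence of $\alpha$ is assumed.*

*Proof.* Let $\zeta(R)$ be the first coordinate of $Rh(R^{-1}e_3)$ plus $i$ times the second. Then $Z_j=\zeta[W_j]$. Also $\zeta(\mathrm{Rot}(e_3,t)R)=e^{it}\zeta(R)$, so $J_3\zeta=\zeta$. Put

$$\Sigma_k=\sum_{\ell\ge1}\frac{\|\zeta_\ell\|_2^2}{(2\ell+1)\ell^k},\qquad z=\|Z_1\|_2,\qquad e=\|Z_2-\alpha Z_1\|_2 .$$

The terms $m=0$ in (A3) give $\Sigma_0\le z^2$. For $m\ne0$,

$$\overline{W_1(m)}W_2(m)=\frac{e^{im\tau_1}+e^{im\tau_2}-e^{im(\tau_1+\tau_2)}-1}{m^2\tau_1\tau_2}.$$

The intervals $I_1$ and $I_2$ do not overlap modulo $2\pi$. Parseval's identity therefore gives $\sum_{m\in\mathbb Z}\overline{W_1(m)}W_2(m)=0$. Bounding the tail $|m|>\ell$ in (A3), we obtain

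$$|\mathbb E\,\overline{Z_1}Z_2|\le\frac8{\tau_1\tau_2}\Sigma_1.\tag{A5}$$

Next, let $S_\ell(x)=\sum_{m=1}^\ell\sin(mx)/m$ and $\tau_3=2\pi-\tau_1-\tau_2$. By (A4),

$$\mathbb E\,a_3\operatorname{Im}(\overline{Z_1}Z_2)=\frac2{\tau_1\tau_2}\sum_{\ell\ge1}\frac{\|\zeta_\ell\|_2^2\,\Delta_\ell}{\ell(\ell+1)(2\ell+1)},\qquad \Delta_\ell=\sum_{i=1}^3S_\ell(\tau_i).\tag{A6}$$

We claim that $\Delta_\ell\ge c(\tau_0)>0$. Nonnegativity is a subadditivity property found in [16]. For strict positivity we use the theorem of Askey and Steinig [17] that $G_\ell(x)=S_\ell(x)/\sin(x/2)$ is strictly decreasing on $(0,\pi)$. Since $G_\ell(\pi)=0$, it is also positive there.

If all three angles are at most $\pi$, then $\Delta_\ell>0$ follows at once. Otherwise the two smaller angles $x,y$ satisfy $x+y<\pi$, and

$$S_\ell(x+y)<\big(\sin\tfrac x2+\sin\tfrac y2\big)G_\ell(x+y)<S_\ell(x)+S_\ell(y).$$

Again $\Delta_\ell>0$. Moreover, $S_\ell(x)\to(\pi-x)/2$ uniformly on $[\tau_0,2\pi-\tau_0]$. Thus $\Delta_\ell\to\pi/2$ uniformly on the compact set (5), and the claim follows by continuity.

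Since $\alpha$ is real, $\operatorname{Im}(\overline{Z_1}Z_2)=\operatorname{Im}\big(\overline{Z_1}(Z_2-\alpha Z_1)\big)$. So (A6) yields $\Sigma_2\le Cze$. Since $\alpha\ge\kappa$, we also have $\operatorname{Re}\mathbb E\,\overline{Z_1}Z_2\ge\kappa z^2-ze$. Combining this with (A5) and $\Sigma_1^2\le\Sigma_0\Sigma_2$ gives

$$\kappa z^2\le ze+Cz\sqrt{ze}\le ze+\tfrac\kappa2z^2+\tfrac{C^2}{2\kappa}ze .$$

The lemma follows. ∎

**Lemma 4.** *Let $\chi\colon\mathbb S^2\to[-1,1]$ be Borel. Let $M(b,\beta)$ be its mean over the circle with center $b$ and angular radius $\beta$, where $(b,\cos\beta)$ is uniform on $\mathbb S^2\times[-1,1]$. There is a sign $s$ such that, for every $\lambda>0$,*

$$\Pr(sM<0)\le C_\lambda\Pr(|M|<\lambda).$$

*The constant depends only on $\lambda$.*

*Proof.* Since $M(-b,\pi-\beta)=M(b,\beta)$, we may restrict $b$ to a hemisphere. Parametrize the hemisphere by a fixed bi-Lipschitz map from $[0,\pi]^2$. Then $M$ is a function on $[0,\pi]^3$, and the probability measure is comparable to $d\nu=\sin\beta\,dy\,d\beta$. Choose $s$ so that $\Omega=\{sM<0\}$ has at most half of the total $\nu$-measure.

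*Step 1: cubes containing both signs.* Take the maximal dyadic cubes in which $\Omega$ has $\nu$-density above $1/2$. Pass to their parents, and keep the maximal parents. These cubes are disjoint and, by Lebesgue differentiation, cover almost all of $\Omega$. It suffices to prove for each such cube $K$ that

$$\nu(K\cap\{|M|<\lambda\})\ge c_\lambda\,\nu(K).\tag{A7}$$

Write $K=B\times E$, with side $d$, and put $\sigma=\sup_E\sin\beta$. Then $\sigma\ge d/\pi$. Concavity gives

$$\sigma\operatorname{dist}(\beta,\partial E)/d\le\sin\beta\le\sigma\qquad(\beta\in E).$$

Each child of $K$ therefore has $\nu$-measure at least $\sigma d^3/32$. The density of $\Omega$ exceeds $1/2$ in one child and is at most $1/2$ in $K$. So $K\cap\Omega$ and $K\setminus\Omega$ both have Lebesgue measure at least $d^3/64$.

Remove length $d/256$ from each end of $E$, obtaining a box $K'$ on which $\sin\beta\ge\sigma/256$. Translate $K'$ and dilate it by $1/d$ to a fixed box $K_*$. Let $F$ be $sM$ in these coordinates. Then

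$$|\{F<0\}|\ge\tfrac1{128},\qquad|\{F\ge0\}|\ge\tfrac1{128}.\tag{A8}$$

*Step 2: a bound independent of the cube.* We show that

$$\iint_{K_*\times K_*}\frac{|F(x)-F(y)|^2}{|x-y|^4}\,dx\,dy\le C\tag{A9}$$

with an absolute constant.

By the Funk–Hecke formula, averaging over circles of radius $\beta$ multiplies harmonics of degree $\ell$ by the Legendre polynomial $\mathrm{Leg}_\ell(\cos\beta)$. The classical Jacobi estimates [18, Theorem 7.32.2] give

$$|\mathrm{Leg}_\ell(\cos\beta)|^2\le\frac C{(\ell+1)\sin\beta},\qquad|\partial_\beta\mathrm{Leg}_\ell(\cos\beta)|^2\le\frac{C(\ell+1)}{\sin\beta}.$$

For a function $\psi=\sum_\ell\psi_\ell$ on $\mathbb S^2$, let $T\psi$ be its circle means on $K'$, transferred to $K_*$, with their average over $K_*$ subtracted. Integrate first over all centers, and then over the radii in $K'$. After rescaling, this gives

$$\|T\psi\|_{L^2(K_*)}^2\le\frac C{d^2\sigma}\sum_\ell\frac{\|\psi_\ell\|_2^2}{\ell+1},\qquad\|\nabla T\psi\|_{L^2(K_*)}^2\le\frac C\sigma\sum_\ell(\ell+1)\|\psi_\ell\|_2^2 .$$

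By Poincaré's inequality, the second bound also holds for the full $H^1(K_*)$ norm. Interpolating halfway between the two bounds yields

$$\|T\psi\|_{H^{1/2}(K_*)}^2\le\frac C{d\sigma}\|\psi\|_2^2 .$$

All circles indexed by $K$ lie in one spherical annulus, possibly a cap, of area at most $Cd(\sigma+d)\le C'd\sigma$. Take $\psi=s\chi$ on this annulus and $\psi=0$ elsewhere. Then $T\psi$ differs from $F$ by a constant, and $\|\psi\|_2^2\le Cd\sigma$. This proves (A9).

*Step 3: no jump across zero.* We claim that (A8) and (A9) force $|\{|F|<\lambda\}|\ge c'_\lambda>0$. Otherwise there are functions $F_n$ satisfying both, with $|\{|F_n|<\lambda\}|\to0$.

The truncations of $F_n/\lambda$ to $[-1,1]$ are bounded in $H^{1/2}(K_*)$. By compact embedding, a subsequence converges in $L^2$ to some $G\in H^{1/2}(K_*)$. This limit takes only the values $\pm1$, each on a set of positive measure. For such a function $|G(x)-G(y)|^2=2|G(x)-G(y)|$, so

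$$\iint\frac{|G(x)-G(y)|}{|x-y|^4}\,dx\,dy<\infty .$$

On a connected open subset of $\mathbb R^3$, this condition forces a measurable function to be constant [19, Proposition 1]. This contradiction proves the claim.

Finally, $\sin\beta\ge\sigma/256$ on $K'$ and $\nu(K)\le\sigma d^3$. So (A7) holds with $c_\lambda=c'_\lambda/256$. ∎

*Proof of Theorem 2.* Put $\varepsilon=\mathcal L_{\rm sub}+q_\kappa+D/N$. Constants below depend only on $\kappa$ and $\tau_0$. Since $N_j\ge N\tau_0/(2\pi)$, Lemma 2 gives $\mathbb E\|\tilde P_j-P_j\|^2\le C\varepsilon$.

Let $\mathcal G$ be the event that both $\|\tilde P_j\|\ge\kappa$. Set $\alpha=\|\tilde P_2\|/\|\tilde P_1\|$ on $\mathcal G$ and $\alpha=1$ elsewhere, so that $\kappa\le\alpha\le1/\kappa$. The norm $\|\tilde P_2-\alpha\tilde P_1\|$ is at most $\|\bar r_2-\bar r_1\|$ on $\mathcal G$, and at most $2$ elsewhere. Hence $\|Z_2-\alpha Z_1\|_2^2\le C\varepsilon$. Lemma 3 gives $\|Z_1\|_2^2\le C\varepsilon$.

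Let $\chi(u)=\langle h(u),u\rangle$, and let $A(t)$ be the mean of $\chi(u(\cdot))$ over $[t,t+\tau_1]$. Then $A(0)=\langle P_1,e_3\rangle$, so

$$\mathbb E\|\tilde P_1-A(0)e_3\|^2\le C\varepsilon.\tag{A10}$$

By Markov's inequality and the definition of $q_\kappa$, we get $\Pr(|A(0)|<\kappa/2)\le C\varepsilon$. The same holds for every $A(t)$, because $(R(t),a)$ has the law of $(R_0,a)$.

The function $A$ is $2\pi$-periodic and $(2/\tau_1)$-Lipschitz. Let $\mathcal B$ be the event that $\min_t|A(t)|<\kappa/4$. On $\mathcal B$, we have $|A|<\kappa/2$ on an interval of length $\kappa\tau_1/4$. Fubini's theorem therefore gives $\Pr(\mathcal B)\le C\varepsilon$.

The path $u(t)$ runs around the circle with center $b=R_0^{-1}a$ and radius $\arccos a_3$. This circle has the law in Lemma 4, and the mean $M$ of $\chi$ over it is the average of $A$ over a period. Outside $\mathcal B$, the function $A$ keeps one sign. There $|M|\ge\kappa/4$, and $M$ has the sign of $A(0)$.

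Take $s$ from Lemma 4; it depends only on $h$. With $\lambda=\kappa/4$, that lemma gives

$$\Pr\big(sA(0)<\kappa/4\big)\le\Pr(\mathcal B)+\Pr(sM<0)\le C\varepsilon .$$

On $\mathcal G\cap\{sA(0)\ge\kappa/4\}$, the inequality $\|\hat x-\hat y\|\le2\|x-y\|/\|y\|$ shows that

$$\|\bar r_1-se_3\|\le\frac8\kappa\|\tilde P_1-A(0)e_3\| .$$

The complementary event has probability at most $C\varepsilon$. Together with (A10), this proves (6) for $j=1$, and the triangle inequality gives $j=2$.

On $\mathcal G$, either $\bar r_1=-\bar r_2$, or $\bar r_0$ lies on the shorter arc between them. In both cases $\|\bar r_0-\bar r_1\|\le\|\bar r_2-\bar r_1\|$, which gives $j=0$. ∎

### C. Confidence Weights

Let $a^*\in\{a,-a\}$ be the orientation of the axis for which $R_0^{-1}a^*$ has positive third coordinate. The sensor-frame axis $b=R_0^{-1}a$ is independent of $R_0$. Hence $a^*$ is uniform, and it is independent of $w$.

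**Theorem 3.** *Take the noise-free channel and the motion of Section 2.3. Let $\tau_1,\tau_2>0$ be fixed, or bounded random variables independent of $(R_0,a,w)$. For every $\epsilon>0$ there is a smooth, nowhere vanishing $f\colon\mathbb S^2\to\mathbb R^3$ with $\|f\|\le1$ such that, for all sufficiently small $\delta$ and $N_j=\lceil\tau_j/\delta\rceil$,*

$$\mathbb E\|\bar r_j-a^*\|^2\le\epsilon,\qquad j=1,2 .$$

*In particular, $\mathcal L_{\rm sub}\le4\epsilon$, while $\mathbb E\|\bar r_j-sw\|^2\ge2-2\sqrt\epsilon$ for both signs $s$.*

*Proof.* Let $\mathcal V$ be the closure of $\{(P_1(f),P_2(f)):f\text{ smooth}\}$ under convergence in probability. It is a vector space.

Let $z(t)$ be the third sensor coordinate of $u(t)$. Almost surely it is a nonconstant sinusoid plus a constant. Where $\dot z\ne0$, put

$$\partial=\frac1{\dot z}\frac d{dt},\qquad U_k=(u,\partial u,\dots,\partial^ku).$$

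A fixed level $\xi\in(-1,1)$ is almost surely neither an extreme value of $z$ nor its value at an endpoint of $I_1$ or $I_2$. The crossings of this level are then bounded in number, and they vary smoothly with the level near $\xi$. For a Borel map $\psi\colon\mathbb R^{3(k+1)}\to\mathbb R^3$, define

$$\Lambda^k_\xi(\psi)=\Bigg(\frac1{\tau_j}\sum_{t\in I_j:\ z(t)=\xi}\frac{R(t)\,\psi(U_k(t))}{|\dot z(t)|}\Bigg)_{j=1,2}.$$

We claim that $\Lambda^k_\xi(\psi)\in\mathcal V$ for all $k$, $\xi$ and $\psi$.

For fixed $k$ and $\xi$, let $\nu(B)$ be the expected number of crossings with $U_k\in B$. This is a finite measure. Convergence of $\psi$ in $\nu$-measure implies convergence of $\Lambda^k_\xi(\psi)$ in probability. By the theorems of Lusin and Weierstrass, it therefore suffices to treat polynomial $\psi$. We use induction on $k$.

For $k=0$, let $\omega$ be a smooth compactly supported function with integral one, and put

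$$f_\eta(u)=\eta^{-1}\omega\big((u_3-\xi)/\eta\big)\,\psi(u).$$

As $\eta\to0$, the pair $(P_1(f_\eta),P_2(f_\eta))$ converges almost surely to $\Lambda^0_\xi(\psi)$.

Assume the claim for $k$ and all levels. Powers of linear forms span the polynomials. So it suffices to treat

$$\psi(y_0,\dots,y_{k+1})=\Psi(y_0,\dots,y_k)\,\langle v,y_{k+1}\rangle^m,$$

where $\Psi$ is polynomial, $v\in\mathbb R^3$ and $m\ge1$. The case $m=0$ is the induction hypothesis.

Fix $\eta\in(0,1)$. Choose a smooth $1$-periodic function $\Theta$ equal to $x^m/m!$ on $[0,1-\eta]$, and set

$$\psi_n(y_0,\dots,y_k)=n^{-m}\,\Psi(y_0,\dots,y_k)\,\Theta\big(n\langle v,y_k\rangle+\theta_n\big).$$

The $m$-th derivative of $\Lambda^k_\xi(\psi_n)$ with respect to $\xi$ belongs to $\mathcal V$, because it is an almost sure limit of difference quotients. At each crossing, differentiation in $\xi$ acts as $\partial$. By the product and chain rules, the $j$-th component of this derivative is

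$$\frac1{\tau_j}\sum_{t\in I_j:\ z(t)=\xi}\frac{R(t)\,\psi(U_{k+1}(t))}{|\dot z(t)|}\,\Theta^{(m)}\big(n\langle v,\partial^ku(t)\rangle+\theta_n\big)+O(1/n).$$

The implied constant is almost surely finite and does not depend on $n$ or $\theta_n$.

By averaging over phases, we can choose a deterministic $\theta_n$ so that the expected number of crossings with $\Theta^{(m)}\ne1$ is at most $C\eta$. Here $C$ bounds the number of crossings. Letting $n\to\infty$ and then $\eta\to0$ shows that $\Lambda^{k+1}_\xi(\psi)\in\mathcal V$. This proves the claim.

Now take $k=2$. The vector $\partial u\times\partial^2u$ is a nonzero multiple of $b$. Thus $b^*=R_0^{-1}a^*$ is a Borel function of $U_2$, and so is $|\dot z|=|\langle b^*\times u,e_3\rangle|$. Choose $\psi(U_2)=|\dot z|\,b^*$. Since $R(t)b^*=a^*$,

$$\Lambda^2_\xi(\psi)=\big(n_1a^*/\tau_1,\ n_2a^*/\tau_2\big),$$

where $n_j$ counts the crossings in $I_j$.

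Sum these elements of $\mathcal V$ over finitely many rational levels. Each $z(I_j)$ is almost surely a nondegenerate interval. With enough levels, both total counts are therefore positive with probability as close to one as we wish. Approximating the sum in probability gives a smooth $f$ for which both $P_j(f)$ are nonzero and point arbitrarily close to $a^*$, with probability arbitrarily close to one.

The set $f(\mathbb S^2)$ has measure zero in $\mathbb R^3$. Adding a suitable arbitrarily small constant vector therefore makes $f$ nowhere zero, and rescaling gives $\|f\|\le1$. For this fixed $f$, we have $\tilde P_j\to P_j(f)$ as $\delta\to0$. Since the centroids are unit vectors, the stated mean-square bound follows.

The last two assertions follow from the triangle inequality, the Cauchy–Schwarz inequality and $\mathbb E\langle a^*,w\rangle=0$. ∎

For the final result, the *motion* of a part means its path of orientations relative to its own initial orientation.

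**Theorem 4.** *Let the initial orientation be uniform and independent of $w$. Let the motions of two consecutive parts be independent, identically distributed, and independent of the initial orientation and $w$.*

*Given the geometry, let the two recordings be independent. Let each be drawn from the same kernel, which depends only on the motion of that part and on the sensor-frame source direction $u$ at its start. Let $Q$ map the initial sensor coordinates of a part to its final ones, and let $\mu$ be its law.*

*Let $F$ be any measurable unit-vector estimate of $u$ computed from the recording and the motion of a part. Let $\bar r_j$ be its value on part $j$, expressed in the world frame. Then, with $\rho=\mathbb E\langle F,u\rangle$,*

$$\mathbb E\|\bar r_1-\bar r_2\|^2\ge\gamma(\mu)(1-\rho^2).$$

*In particular, (7) holds for the centroids of every predictor.*

*Proof.* Define $m_0(v)=\mathbb E[F\mid u=v]$ and $m_1(v)=\mathbb E[QF\mid Qu=v]$. In sensor coordinates, the two parts are conditionally independent given the source direction at the break point, and this direction is uniform. With $m=(m_0+m_1)/2$, it follows that

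$$\mathbb E\|\bar r_1-\bar r_2\|^2=2-2\langle m_0,m_1\rangle\ge2-2\|m\|_2^2 .$$

Write $m=\rho\,\mathrm{id}+k$ with $k\perp\mathrm{id}$, and put $K=\frac12\big(k(u)+Q^{-1}k(Qu)\big)$. Then $\mathbb E\langle u,K\rangle=0$. The parallelogram law and (A1) give $\|K\|_2^2\le(1-\gamma/2)\|k\|_2^2$. Therefore

$$\|k\|_2^2=\mathbb E\langle F-\rho u,K\rangle\le\sqrt{(1-\rho^2)(1-\gamma/2)}\;\|k\|_2 .$$

Hence $2-2\|m\|_2^2\ge\gamma(1-\rho^2)$. Finally, the error up to sign equals $2(1-|\rho|)\le2(1-\rho^2)$, which gives (7). ∎
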